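\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Reduced basis methods\textendash a short proof of the error equivalence
for variationally discretized elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We study linear-quadratic control problems with a
coercive, parameter dependent state equation and a closed convex set of
admissible controls. Ali and Hinze proved that, under variational
discretization, the reduced basis error in control, state and adjoint state is
equivalent to the state and adjoint residuals. We give a short proof of their
theorem with the same explicit constants. The lower bound is read off from the
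error equations. The upper bound rests on one test function in the adjoint error
equation. The argument does not use the reduced state and adjoint equations. For
data that are H\"older continuous in the parameter it therefore also gives a
short convergence proof, with twice the exponent in their preprint.}

\section{Introduction}
This note starts from the work of Ali and Hinze \cite{AH}, who combine reduced
basis methods for control constrained problems, see \cite{BKGV}, with
variational discretization \cite{H}. Their main result,
\cite[Theorem~4.2]{AH}, bounds the error of the reduced solution of problem
\eqref{P} from above and from below by explicit combinations of the state and
adjoint residual norms. Their proof follows \cite{GY}, and a related argument is
given in \cite{KRS}. It introduces an auxiliary state and an auxiliary adjoint
state and proves six inequalities for them. It then splits the bound for the
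control into two terms, treats each with Young's inequality, and passes through
the auxiliary functions once more for each of the remaining bounds.

We prove the same result, with the same constants, in Theorem~\ref{thm:main}.
The idea is to test the adjoint error equation with the state generated by the
control error. For a suitable error norm $E$ this gives an inequality of the
form $E^2\le \eta E$, where $\eta$ depends linearly on the residual norms, and
we divide by $E$. Everything else follows by taking norms in the two error
equations. The auxiliary adjoint problem, the preparatory lemma, the splitting
and Young's inequality are not needed, and the lower bound needs no auxiliary
function at all. In Theorem~\ref{thm:conv} we deduce the convergence result of
\cite{AH} from Theorem~\ref{thm:main}, under the same H\"older conditions on the
data and with a better exponent.

The ingredients are known, and our contribution is the shorter route between
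them. Adding the two variational inequalities, and measuring the errors of
control and observation in one norm, are standard in the analysis of variational
discretization, see \cite{H} and \cite[Chapter~3]{HPUU}. Our test function
occurs in \cite{AH} as the difference of the optimal and the auxiliary state.
Working directly with the error equations is the approach of \cite{KTGV,KBGV},
which leads to a different bound, see Remark~\ref{rem:test}. Gaspoz, Kreuzer,
Veeser and Wollner \cite[Theorem~3.1]{GKVW25} prove an equivalence of error and
residual for arbitrary approximations. They use a rescaled metric, which gives a
better dependence on the regularization parameter, and their proof rests on a
nonlinear inf-sup condition from \cite{GKVW20}. For problems without control
constraints, two-sided bounds for the control error in terms of the full order
gradient can be found in \cite{KV}. None of these error estimates is used below.

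\section{General setting}
We work in the setting of \cite{AH}. Let $\Omega\subset\mathbb R^d$ be a bounded
domain, $\Omega_0\subseteq\Omega$ an open subset, and $Y\subset H^1(\Omega)$ a
finite element space with a Hilbert norm that satisfies
$\rho_1\|v\|_{H^1(\Omega)}\le\|v\|_Y$ for some $\rho_1>0$. We write
$(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and the norm of
$L^2(\Omega_0)$, so that
\begin{equation}\label{emb}
\|v\|_0\le\rho_1^{-1}\|v\|_Y\quad\forall\,v\in Y.
\end{equation}
Let $U_{ad}$ be a non-empty closed convex subset of a real Hilbert space $U$,
and let $z\in L^2(\Omega_0)$ and $\alpha>0$. For $\mu$ in a compact set
$\mathcal P\subset\mathbb R^m$ the control problem reads
\begin{equation}\label{P}
(\mathbb P)\quad
\begin{array}{l}
\min_{(u,y)\in U_{ad}\times Y}\ \frac12\|y-z\|_0^2+\frac\alpha2\|u\|_U^2\\[1mm]
\text{subject to}\quad a(y,v;\mu)=b(u,v;\mu)+f(v;\mu)\quad\forall\,v\in Y.
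\end{array}
\end{equation}
The forms $a$ and $b$ are bilinear, $a$ need not be symmetric, and $f$ is
linear. We omit $\mu$ whenever it is fixed. The constants $\beta=\beta(\mu)$,
$\gamma=\gamma(\mu)$ and $\kappa=\kappa(\mu)$ are the best ones in
\begin{equation}\label{forms}
\begin{gathered}
a(v,v)\ge\beta\|v\|_Y^2,\qquad |a(\varphi,v)|\le\gamma\|\varphi\|_Y\|v\|_Y,\\
|b(\psi,v)|\le\kappa\|\psi\|_U\|v\|_Y
\qquad\forall\,\varphi,v\in Y,\ \psi\in U.
\end{gathered}
\end{equation}
We assume $\beta\ge\beta_0>0$, $\gamma\le\gamma_0$, $\kappa\le\kappa_0$ and
$\|f\|_{Y^*}\le\sigma_0$ uniformly on $\mathcal P$, where $\|\cdot\|_{Y^*}$ is
the dual norm. Note that $\beta\le\gamma$.

The following optimality conditions are classical, see \cite{HPUU}.

\begin{theorem}\label{thm:oc}
For each $\mu\in\mathcal P$, problem $(\mathbb P)$ has exactly one solution
$(u,y)$. Together with a unique adjoint state $p\in Y$ it satisfies
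\begin{align}
&a(y,v)=b(u,v)+f(v) &&\forall\,v\in Y,\label{os_y}\\
&a(v,p)=(y-z,v)_0 &&\forall\,v\in Y,\label{os_p}\\
&b(v-u,p)+\alpha(u,v-u)_U\ge0 &&\forall\,v\in U_{ad}.\label{os_u}
\end{align}
\end{theorem}

\section{The reduced problem}
The reduced problem $(\mathbb P_N)$ arises from $(\mathbb P)$ when $Y$ is
replaced by a subspace $Y_N\subset Y$ while $U_{ad}$ is kept. By
Theorem~\ref{thm:oc}, applied in $Y_N$, its optimal triple
$(u_N,y_N,p_N)\in U_{ad}\times Y_N\times Y_N$ satisfies \eqref{os_y} and
\eqref{os_p} for all $v\in Y_N$, and \eqref{os_u} for all $v\in U_{ad}$.

Only the last property matters for the a posteriori analysis. We call a triple
$(\hat u,\hat y,\hat p)\in U_{ad}\times Y\times Y$ \emph{consistent} at $\mu$ if
\begin{equation}\label{cons}
b(v-\hat u,\hat p;\mu)+\alpha(\hat u,v-\hat u)_U\ge0\quad\forall\,v\in U_{ad}.
\end{equation}
Thus $(u_N,y_N,p_N)$ is consistent, however $Y_N$ was chosen.

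\section{A posteriori error analysis}
The residuals of a triple $(\hat u,\hat y,\hat p)$ are the functionals
$r_y,r_p\in Y^*$ given by
\[
r_y(v):=b(\hat u,v)+f(v)-a(\hat y,v),\qquad
r_p(v):=(\hat y-z,v)_0-a(v,\hat p).
\]
For $(\hat u,\hat y,\hat p)=(u_N,y_N,p_N)$ the next statement is
\cite[Theorem~4.2]{AH}.

\begin{theorem}\label{thm:main}
Let $\mu\in\mathcal P$, let $(u,y,p)\in U_{ad}\times Y\times Y$ solve
\eqref{os_y}--\eqref{os_u}, and let $(\hat u,\hat y,\hat p)$ be consistent at
$\mu$. Then the errors $e_u:=u-\hat u$, $e_y:=y-\hat y$, $e_p:=p-\hat p$ satisfy
\[
c_3\|r_y\|_{Y^*}+c_4\|r_p\|_{Y^*}
\le\|e_u\|_U+\|e_y\|_Y+\|e_p\|_Y
\le c_1\|r_y\|_{Y^*}+c_2\|r_p\|_{Y^*},
\]
where
\begin{align*}
c_1&:=\frac1\beta\Big[\frac1{\rho_1\sqrt\alpha}
+\Big(1+\frac1{\rho_1^2\beta}\Big)
\Big(\frac{\kappa}{\beta\rho_1\sqrt\alpha}+1\Big)\Big],
&c_3&:=\frac1{2\gamma}\max\Big(\frac\kappa\beta,1\Big)^{-1},\\
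c_2&:=\frac1\beta\Big(\frac\kappa\alpha+\frac{\kappa^2}{\beta\alpha}
+\frac{\kappa^2}{\rho_1^2\beta^2\alpha}+1\Big),
&c_4&:=\frac1{2\gamma}\max\Big(\frac1{\rho_1^2\beta},1\Big)^{-1}.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{os_y}, \eqref{os_p} and the definition of the residuals,
\begin{align}
a(e_y,v)&=b(e_u,v)+r_y(v)\quad\forall\,v\in Y,\label{ey}\\
a(v,e_p)&=(e_y,v)_0+r_p(v)\quad\forall\,v\in Y.\label{ep}
\end{align}

\textit{(I) Bounding the control error:}
Let $w\in Y$ solve $a(w,\cdot)=b(e_u,\cdot)$. Then $a(e_y-w,\cdot)=r_y$ by
\eqref{ey}. Testing these two equations with $w$ and $e_y-w$, respectively,
gives $\beta\|w\|_Y\le\kappa\|e_u\|_U$ and $\beta\|e_y-w\|_Y\le\|r_y\|_{Y^*}$.
We add \eqref{os_u} with $v=\hat u$ to \eqref{cons} with $v=u$, and use
\eqref{ep} with $v=w$:
\[
\alpha\|e_u\|_U^2\le-b(e_u,e_p)=-a(w,e_p)=-(e_y,w)_0-r_p(w).
\]
Put $E:=(\alpha\|e_u\|_U^2+\|e_y\|_0^2)^{1/2}$. Since $\|e_y\|_0\le E$ and
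$\|e_u\|_U\le E/\sqrt\alpha$, adding $\|e_y\|_0^2$ and using \eqref{emb} yields
\begin{equation}\label{key}
E^2\le(e_y,e_y-w)_0-r_p(w)
\le\Big(\frac{\|r_y\|_{Y^*}}{\rho_1\beta}
+\frac{\kappa\|r_p\|_{Y^*}}{\sqrt\alpha\,\beta}\Big)E.
\end{equation}
Hence
\begin{equation}\label{eu}
\|e_u\|_U\le\frac{E}{\sqrt\alpha}\le
\Delta_u:=\frac{\|r_y\|_{Y^*}}{\rho_1\sqrt\alpha\,\beta}
+\frac{\kappa\|r_p\|_{Y^*}}{\alpha\beta}.
\end{equation}

\textit{(II) Deriving the upper bound:}
The choices $v=e_y$ in \eqref{ey} and $v=e_p$ in \eqref{ep} give
\[
\beta\|e_y\|_Y\le\kappa\|e_u\|_U+\|r_y\|_{Y^*},\qquad
\beta\|e_p\|_Y\le\rho_1^{-2}\|e_y\|_Y+\|r_p\|_{Y^*}.
\]
By \eqref{eu}, the sum of the three error norms is therefore at most
\[
\Delta_u+\Big(1+\frac1{\rho_1^2\beta}\Big)
\frac{\kappa\Delta_u+\|r_y\|_{Y^*}}{\beta}+\frac{\|r_p\|_{Y^*}}\beta
=c_1\|r_y\|_{Y^*}+c_2\|r_p\|_{Y^*}.
\]

\textit{(III) Deriving the lower bound:}
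We solve \eqref{ey} and \eqref{ep} for the residuals and take dual norms. As
$\beta\le\gamma$, this gives
\begin{align*}
\|r_y\|_{Y^*}&\le\kappa\|e_u\|_U+\gamma\|e_y\|_Y
\le\frac{\|e_u\|_U+\|e_y\|_Y}{2c_3},\\
\|r_p\|_{Y^*}&\le\rho_1^{-2}\|e_y\|_Y+\gamma\|e_p\|_Y
\le\frac{\|e_y\|_Y+\|e_p\|_Y}{2c_4}.
\end{align*}
Multiply these inequalities by $c_3$ and $c_4$, respectively, and add.
\end{proof}

The bound for the relative error used in the computations of \cite{AH}, see
\cite[Corollary~4.3]{AH}, follows from \eqref{eu} in the same way as there.

\begin{corollary}
In the situation of Theorem~\ref{thm:main}, let $\hat u\ne0$ and
$2\Delta_u\le\|\hat u\|_U$. Then
$\|e_u\|_U/\|u\|_U\le2\Delta_u/\|\hat u\|_U$.
\end{corollary}
\begin{proof}
We have $\|e_u\|_U\le\Delta_u$, and thus
$\|u\|_U\ge\|\hat u\|_U-\Delta_u\ge\frac12\|\hat u\|_U$.
\end{proof}

\begin{remark}\label{rem:test}
The obvious test functions are $e_p$ in \eqref{ey} and $e_y$ in \eqref{ep}. They
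give $E^2\le r_y(e_p)-r_p(e_y)$. Estimating the two terms on the right
separately produces the product $\|r_y\|_{Y^*}\|r_p\|_{Y^*}$, which carries no
factor $E$, and one has to solve a quadratic inequality, compare
\cite[Proposition~1]{KBGV}. The function $w$ is the part of $e_y$ that is caused
by $e_u$ alone. It is bounded by a multiple of $E$, which is why no such product
appears in \eqref{key}.
\end{remark}

\begin{remark}
The proof gives slightly more than stated. By \eqref{eu}, the observation error,
which is discarded in \cite{AH}, satisfies $\|e_y\|_0\le\sqrt\alpha\,\Delta_u$.
By part (III), $c_3$ and $c_4$ may be replaced by
$\frac12\max(\kappa,\gamma)^{-1}$ and $\frac12\max(\rho_1^{-2},\gamma)^{-1}$.
These constants are at least as large and do not involve $\beta$.
\end{remark}

\begin{remark}\label{rem:sub}
Inequalities \eqref{emb} and \eqref{forms} hold on every subspace $Y_N$, and
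they remain true with $\beta_0,\kappa_0$ in place of $\beta,\kappa$. Parts (I)
and (II) can therefore be carried out in $Y_N$ as well as in $Y$, with constants
independent of $\mu$ and $Y_N$. In $Y_N$ they bound the distance of
$(u_N,y_N,p_N)$ from any consistent triple in $U_{ad}\times Y_N\times Y_N$.
Restricting the residuals to $Y_N$ does not increase their norms.
\end{remark}

\section{Convergence analysis}
We now show that Theorem~\ref{thm:main} also yields convergence. Let
$\mathcal P_N=\{\mu^1,\dots,\mu^N\}\subset\mathcal P$, and suppose that $Y_N$
contains the snapshots $y(\mu^j)$ and $p(\mu^j)$ for $j=1,\dots,N$, as it does
in the greedy procedure of \cite{AH}. Let
\[
h_N:=\max_{\mu\in\mathcal P}\min_{\mu'\in\mathcal P_N}|\mu-\mu'|.
\]
As in \cite[Section~5]{AH}, we assume that $a$, $b$ and $f$ are H\"older
continuous in $\mu$ with exponents $q_a,q_b,q_f>0$ and a common constant $L$,
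with respect to the usual norms of bounded bilinear and linear forms. We set
$q:=\min\{q_a,q_b,q_f\}$. In this situation \cite[Theorem~5.7]{AH} gives the
order $h_N^{q/2}$ for the control.

\begin{theorem}\label{thm:conv}
Let the assumptions of this section hold, and let $h_N\le1$. Then for every
$\mu\in\mathcal P$ the optimal triples of $(\mathbb P)$ and $(\mathbb P_N)$
satisfy
\[
\|u-u_N\|_U+\|y-y_N\|_Y+\|p-p_N\|_Y\le c\,h_N^{q},
\]
with $c$ independent of $\mu$, $\mathcal P_N$ and $Y_N$.
\end{theorem}

\begin{proof}
\textit{(I) Bounding the optimal triples:}
Let $u_0$ be the element of least norm in $U_{ad}$. The triple $(u_0,0,0)$ is
consistent at every parameter, and its residual norms are at most
$\kappa_0\|u_0\|_U+\sigma_0$ and $\|z\|_0/\rho_1$. By Theorem~\ref{thm:main} and
Remark~\ref{rem:sub}, the optimal triples of $(\mathbb P)$ are bounded uniformly
on $\mathcal P$.

\textit{(II) Comparing both solutions with a snapshot:}
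Fix $\mu$, let $\mu^*\in\mathcal P_N$ be a nearest sample, and let
$(u^*,y^*,p^*)$ be the optimal triple of $(\mathbb P)$ at $\mu^*$. Between $\mu$
and $\mu^*$ each of $a$, $b$, $f$ changes by at most $\varepsilon:=Lh_N^q$ in
norm. Let $\hat u$ minimize $\frac\alpha2\|v\|_U^2+b(v,p^*;\mu)$ over
$v\in U_{ad}$. Then $(\hat u,y^*,p^*)\in U_{ad}\times Y_N\times Y_N$ is
consistent at $\mu$. Adding \eqref{cons} with $v=u^*$ to \eqref{os_u} at $\mu^*$
with $v=\hat u$, we find
\[
\alpha\|u^*-\hat u\|_U^2\le b(u^*-\hat u,p^*;\mu)-b(u^*-\hat u,p^*;\mu^*),
\]
so that $\|u^*-\hat u\|_U\le\varepsilon\|p^*\|_Y/\alpha$. The residuals of
$(u^*,y^*,p^*)$ at $\mu^*$ vanish. Subtracting them from the residuals of
$(\hat u,y^*,p^*)$ at $\mu$, we see that the latter satisfy
\[
\|r_y\|_{Y^*}\le\varepsilon\Big(\frac{\kappa_0}{\alpha}\|p^*\|_Y
+\|u^*\|_U+1+\|y^*\|_Y\Big),\qquad
\|r_p\|_{Y^*}\le\varepsilon\|p^*\|_Y.
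\]
By part (I), both norms are at most a fixed multiple of $\varepsilon$. We apply
the upper bound of Theorem~\ref{thm:main} once in $Y$ and once in $Y_N$, see
Remark~\ref{rem:sub}. It shows that $(u,y,p)$ and $(u_N,y_N,p_N)$ both lie
within a fixed multiple of $\varepsilon$ of $(\hat u,y^*,p^*)$. The triangle
inequality gives the claim.
\end{proof}

\section{Conclusions}
The error equivalence of \cite{AH} follows, with its original constants, from
the two error equations and the single inequality \eqref{key}. The only property
of the reduced solution that enters is the variational inequality \eqref{cons},
which variational discretization preserves. For H\"older continuous data and
snapshot spaces, the same estimate gives convergence of order $h_N^q$ in all
three variables. Since the estimators are unchanged, we refer to
\cite[Section~6]{AH} for their numerical performance.

\end{document}
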